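\documentclass[11pt, letterpaper]{amsart}
\usepackage{amsmath, amssymb, enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\Real}{\mathbb R}
\newcommand{\Integer}{\mathbb Z}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\indic}{\mathbb{I}}
\newcommand{\pare}[1]{\left(#1\right)}
\newcommand{\bra}[1]{\left[#1\right]}
\newcommand{\tv}{\tilde{v}}

\title[A short proof of asymptotic Glosten Milgrom equilibrium]{Asymptotic Glosten Milgrom equilibrium with finitely many asset values: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
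This paper gives a short proof of a theorem of Li and Xing: when the risky asset takes finitely many values, an asymptotic Glosten Milgrom equilibrium exists. The insider's loss of expected profit is bounded by the price impact of her own orders, and these orders are counted by integration by parts for the Poisson distribution. Neither local time nor weak convergence of stochastic integrals is needed. The argument also shows that the loss is at most a constant times the order size. The same count of orders gives the convergence of the insider's strategy to the optimal strategy in the Kyle model.
\end{abstract}

\maketitle

\section{Introduction}

Much of the theory of informed trading descends from the models of Kyle \cite{Kyle} and of Glosten and Milgrom \cite{GM}. In their continuous time versions, due to Back \cite{Back} and to Back and Baruch \cite{BB}, an insider who knows the value $\tv$ of an asset hides her orders among those of noise traders. Noise demand is Brownian in the first model. In the second it consists of Poisson streams of buy and sell orders of size $\delta$, so that the insider faces a bid-ask spread.

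For a two-valued $\tv$, \c{C}etin and Xing \cite{CX} construct a Glosten Milgrom equilibrium in which the insider randomly adds orders and cancels noise orders. Li and Xing \cite{LX} study general discrete distributions, in particular
\begin{equation}\label{eq: v dist}
 \prob(\tv=v_n)=q_n>0, \quad n=1,\dots,N, \qquad v_1<\dots<v_N, \quad 2\le N<\infty.
\end{equation}
They show that, under the natural pricing rule, the optimizers in the insider's HJB equation fail to be optimal strategies when $1<n<N$. This leads them to the notion of \emph{asymptotic Glosten Milgrom equilibrium}, in which prices are rational for each $\delta$ and the insider's loss against the optimal value vanishes as $\delta\downarrow0$. Their main result \cite[Theorem 2.12]{LX} is that such an equilibrium exists under \eqref{eq: v dist}.

The proof in \cite{LX} is the only one we know for $N\ge3$. It splits the state space into a buying and a selling region and glues two candidate value functions along the border. The gluing leaves an error, which is a difference of two integrals against occupation times. These are shown to have a common limit by means of a local limit theorem, convergence to Brownian local time, and weak convergence of stochastic integrals. No rate is obtained.

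In this paper we prove the same theorem, with the same pricing rule and the same feedback trading rates, by a direct estimate. We use one function on the whole lattice, whose increments are given by the average of two neighboring prices. Measured against it, every order of the insider, in either direction, costs $\delta/2$ times its price impact. The impact is of order $\delta$ on average, and the insider sends only $O(1/\delta)$ orders. Her loss is therefore $O(\delta)$. Both estimates follow from one identity for the Poisson distribution, and the only limit theorem in the proof is the one-dimensional central limit theorem. We also recover the convergence to the Kyle strategy \cite[Theorem 2.13]{LX}.

The ingredients have precedents. Our function is a lattice form of the value function of Back \cite{Back}; see \cite{BCEL} for its description by convex duality. Versions with one-sided increments appear in \cite[Lemma 3.1]{CX} and \cite[Proposition 4.4]{LX}. The strategy is that of \cite{CX, LX}. We realize it by the classical Poisson embedding, cf. \cite{BM}, which is used with rates of the same kind in \cite{KL}. The Poisson identity is the one underlying the Stein--Chen method \cite{Chen}. What is added here is the observation that the insider's orders are few enough to charge for all of them, so that the two regions need never be identified.

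Section \ref{sec: main} recalls the model and states the results. Section \ref{sec: profit} computes the expected profit of an arbitrary strategy, and Section \ref{sec: bridge} constructs the equilibrium strategy. The proofs are completed in Section \ref{sec: convergence}. No result of \cite{CX} or \cite{LX} is used.

\section{Main results}\label{sec: main}

\subsection{The model}
The definitions are those of \cite[Section 2]{LX}. Fix an order size $\delta>0$ and set $\beta=(2\delta^2)^{-1}$. The noise demand on $[0,1]$ is $Z=\delta(K^+-K^-)$, where $K^+$ and $K^-$ are Poisson processes with intensity $\beta$, and $K^+,K^-,\tv$ are independent. Thus $\expec[Z_s]=0$ and $\expec[Z_s^2]=s$. The insider's cumulative purchases and sales are $X^B$ and $X^S$, and $X=X^B-X^S$. The market maker sees only $Y=Z+X$, whose augmented filtration is $\F^Y$, and quotes the price $p(Y_t,t)$.

\begin{defn}\label{def: price}
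A \emph{pricing rule} is a function $p:\delta\Integer\times[0,1]\to\Real$ that is continuous in $t$, strictly increasing in $y$ when $t<1$, and tends to $v_1$ as $y\to-\infty$ and to $v_N$ as $y\to\infty$.
\end{defn}

\begin{defn}\label{def: adm}
A strategy $(X^B,X^S;\F^I)$ is \emph{admissible} when:
\begin{enumerate}[i)]
 \item $\F^I$ is the usual augmentation of the filtration generated by $\tv$, $Z$, and a filtration $\mathcal H$ independent of $(\tv,Z)$;
 \item $X^B/\delta$ and $X^S/\delta$ are integrable $\F^I$-adapted counting processes starting from $0$;
 \item these processes have $\F^I$-intensities $\theta^B$ and $\theta^S$;
 \item $\expec\int_0^1|p(Y_t,t)|\,|dX^i_t-\delta\theta^i_t\,dt|<\infty$ for $i\in\{B,S\}$.
\end{enumerate}
\end{defn}

Since pricing rules are bounded, iv) follows from ii) and iii). By i), $K^\pm$ are $\F^I$-Poisson processes. The insider may trade at the instant a noise order arrives, in either direction. If she takes the opposite side, she \emph{cancels} that order. Her expected profit when the value is $v_n$ is
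\[
 \J_n(X)=\expec_n\bra{\int_0^1\pare{v_n-p(Y_t,t)}dX_t}, \qquad \text{where } \expec_n=\expec[\,\cdot\mid\tv=v_n].
\]
This is the quantity that is expanded by order type in \cite[(2.1)]{LX}.

\subsection{Asymptotic equilibrium}
A superscript $\delta$ now refers to the market with order size $\delta$ and asset value $\tv^\delta\in\{v_1,\dots,v_N\}$.

\begin{defn}\label{def: eq}
A family of asset values $\tv^\delta$, pricing rules $p^\delta$ and admissible strategies $X^\delta$, $\delta>0$, is an \emph{asymptotic Glosten Milgrom equilibrium} for $\tv$ when:
\begin{enumerate}[i)]
 \item $\tv^\delta\to\tv$ in law as $\delta\downarrow0$;
 \item each $p^\delta$ is \emph{rational}: $p^\delta(Y^\delta_t,t)=\expec[\tv^\delta\mid\F^{Y^\delta}_t]$ for $t\in[0,1]$, where $Y^\delta=Z^\delta+X^\delta$;
 \item for every $n$, the loss $\ell^\delta_n:=\sup_{X\text{ admissible}}\J_n^\delta(X)-\J_n^\delta(X^\delta)$ tends to $0$ as $\delta\downarrow0$.
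\end{enumerate}
\end{defn}

Item iii) implies the same statement for the unconditional expected profit.

Let us describe the equilibrium. Let $Z^0$ be a standard Brownian motion independent of $\tv$, let $\Phi$ be the standard normal distribution function, and put $a^0_n=\Phi^{-1}(q_1+\dots+q_{n-1})$ for $2\le n\le N$. Choose any points $a_2^\delta<\dots<a^\delta_N$ of $\delta\Integer$ with $a^\delta_n\to a^0_n$ as $\delta\downarrow0$, for instance $a_n^\delta=\delta(\lfloor a_n^0/\delta\rfloor+n)$. For $\delta\ge0$, set $a_1^\delta=-\infty$, $a^\delta_{N+1}=\infty$ and $I_n^\delta=[a_n^\delta,a^\delta_{n+1})\cap\Real$. Let $P^\delta$ be the nondecreasing function equal to $v_n$ on $I^\delta_n$, and define
\begin{equation}\label{eq: h p}
 h^\delta_n(y,t)=\prob\pare{y+Z^\delta_{1-t}\in I^\delta_n}, \qquad p^\delta(y,t)=\expec\bra{P^\delta(y+Z^\delta_{1-t})}.
\end{equation}
Let $\tv^\delta$, independent of $Z^\delta$, have the law of $P^\delta(Z^\delta_1)$. It equals $v_n$ with probability $q_n^\delta:=h^\delta_n(0,0)$.

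For $\delta>0$ and $t<1$, the law of $Z^\delta_{1-t}$ charges every point of $\delta\Integer$. Hence $h_n^\delta(\cdot,t)>0$ and $p^\delta(\cdot,t)$ is strictly increasing on $\delta\Integer$. By bounded convergence, $p^\delta$ also meets the other requirements of Definition \ref{def: price}. We identify a sign $e\in\{+,-\}$ with $\pm1$ and put
\[
 r^e_n(y,t)=\frac{h^\delta_n(y+e\delta,t)}{h^\delta_n(y,t)}, \qquad y\in\delta\Integer,\ t<1.
\]
When $\tv^\delta=v_n$, the strategy $X^\delta$ acts as follows, for each sign $e$:
\begin{itemize}
 \item it sends orders of sign $e$ at rate $\beta\,(r^e_n(Y^\delta_{t-},t)-1)_+$;
 \item it cancels an arriving noise order of sign $e$ with probability $(1-r^e_n(Y^\delta_{t-},t))_+$.
\end{itemize}
These are the feedback rates of \cite[(2.11)]{LX}. The precise construction is in Section \ref{sec: bridge}.

\begin{thm}\label{thm: main}
Let $\tv$ satisfy \eqref{eq: v dist}. Then $(\tv^\delta,p^\delta,X^\delta)_{\delta>0}$ is an asymptotic Glosten Milgrom equilibrium. Moreover, for every $\delta>0$, the total demand $Y^\delta$ has the law of $Z^\delta$, the final price $p^\delta(Y_1^\delta,1)$ equals $\tv^\delta$ a.s., and
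\begin{equation}\label{eq: rate}
 \sum_{n=1}^N q_n^\delta\,\ell_n^\delta\le\frac{v_N-v_1}{\sqrt2}\,\delta.
\end{equation}
\end{thm}

The insider's strategy in the Kyle model, as in \cite[Section 6]{LX}, is defined by
\begin{equation}\label{eq: Kyle}
 X^0=\int_0^\cdot\partial_y\log h_n^0(Y^0_t,t)\,dt \quad\text{on }\{\tv=v_n\}, \qquad Y^0=Z^0+X^0.
\end{equation}

\begin{thm}\label{thm: Kyle}
Let $\tv$ satisfy \eqref{eq: v dist}. Then $X^\delta\to X^0$ in law in the Skorokhod space $\mathbb D[0,1]$ as $\delta\downarrow0$.
\end{thm}

\section{The expected profit of an admissible strategy}\label{sec: profit}

We drop the superscript $\delta$ whenever $\delta>0$ is fixed. If $f:\delta\Integer\to\Real$ grows at most linearly, then $u(y,t)=\expec[f(y+Z_{1-t})]$ is continuously differentiable in $t\in[0,1]$ and solves the backward equation
\begin{equation}\label{eq: backward}
 \partial_tu(y,t)+\beta\sum_{e=\pm}\bra{u(y+e\delta,t)-u(y,t)}=0.
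\end{equation}
To see this, condition on the number of jumps of $Z$ and differentiate the resulting series.

Fix $n$. Define $\Psi_n:\delta\Integer\to\Real$ by requiring that it vanish at one point of $I_n\cap\delta\Integer$ and that
\[
 \Psi_n(y+\delta)-\Psi_n(y)=\delta\pare{\frac{P(y)+P(y+\delta)}2-v_n}.
\]
Then $\Psi_n$ is nonincreasing on $\{y<a_{n+1}\}$ and nondecreasing on $\{y\ge a_n\}$. Hence
\begin{equation}\label{eq: Psi}
 \Psi_n\ge0 \text{ on }\delta\Integer \qquad\text{and}\qquad \Psi_n=0\text{ on }I_n\cap\delta\Integer.
\end{equation}
Set $U_n(y,t)=\expec[\Psi_n(y+Z_{1-t})]$. For an admissible strategy, define the \emph{impact cost}
\[
 R(X)=\frac\delta2\sum_{t\le1}\big|p(Y_t,t)-p(Y_t-\Delta X_t,t)\big|\ge0.
\]

\begin{prop}\label{prop: profit}
Every admissible strategy satisfies $\J_n(X)=U_n(0,0)-\expec_n[\Psi_n(Y_1)]-\expec_n[R(X)]$.
\end{prop}

\begin{proof}
For $x\in\{-\delta,0,\delta\}$, the definition of $\Psi_n$, \eqref{eq: h p} and the monotonicity of $p$ give
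\begin{equation}\label{eq: step}
\begin{split}
 U_n(y,t)-U_n(y-x,t)&=x\pare{\frac{p(y,t)+p(y-x,t)}2-v_n}\\
 &=-\pare{v_n-p(y,t)}x-\frac\delta2\,\big|p(y,t)-p(y-x,t)\big|.
\end{split}
\end{equation}
Both $Z$ and $X$ have finitely many jumps. At each time $t$, let the noise order move the demand from $Y_{t-}$ to $Y_{t-}+\Delta Z_t=Y_t-\Delta X_t$, and then let the insider's order move it to $Y_t$. This gives
\begin{align*}
 \Psi_n(Y_1)-U_n(0,0)={}&\int_0^1\partial_tU_n(Y_{t-},t)\,dt+\sum_{t\le1}\bra{U_n(Y_{t-}+\Delta Z_t,t)-U_n(Y_{t-},t)}\\
 &+\sum_{t\le1}\bra{U_n(Y_t,t)-U_n(Y_t-\Delta X_t,t)}.
\end{align*}
By \eqref{eq: backward}, the first two terms on the right add up to
\[
 \sum_{e=\pm}\int_0^1\bra{U_n(Y_{t-}+e\delta,t)-U_n(Y_{t-},t)}(dK^e_t-\beta\,dt).
\]
The integrands are $\F^I$-predictable, and bounded by \eqref{eq: step}. Since $\tv$ is $\F^I_0$-measurable, this expression has zero mean under $\expec_n$. By \eqref{eq: step}, the third term equals $-\int_0^1(v_n-p(Y_t,t))\,dX_t-R(X)$, and both parts are integrable because $p$ is bounded and $X^B_1+X^S_1$ is integrable. Applying $\expec_n$ finishes the proof.
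\end{proof}

\section{Construction of the insider's strategy}\label{sec: bridge}

For each sign $e$, the insider holds an iid sequence $(\zeta^e_i)_{i\ge1}$, uniform on $(0,1]$, and a Poisson random measure $\Lambda^e$ on $[0,1]\times(1,\infty)$ with intensity $\beta\,dt\,du$. These four objects are independent of each other and of $(\tv,Z)$. Represent the $i$th jump of $K^e$, occurring at time $t$, by the point $(t,\zeta_i^e)$. By the marking and superposition theorems \cite{Kingman}, these points and those of $\Lambda^e$ together form a Poisson random measure $\Pi^e$ on $[0,1]\times(0,\infty)$ with intensity $\beta\,dt\,du$. Moreover $\Pi^+,\Pi^-,\tv$ are independent.

On $\{\tv=v_n\}$, start $Y$ from $0$ and let it jump by $e\delta$ at each point $(t,u)$ of $\Pi^e$ with $t<1$ and
\[
 u\le\rho^e_t:=r_n^e(Y_{t-},t).
\]
Since $r_n^e(y,\cdot)$ is continuous on $[0,1)$, this rule determines the jumps of $Y$ one after another.

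\begin{prop}\label{prop: law}
Almost surely $Y$ has finitely many jumps. With $Y_1:=Y_{1-}$, the pair $(\tv,Y)$ has the law of $(P(Z_1),Z)$.
\end{prop}

\begin{proof}
Condition on $\tv=v_n$. Equation \eqref{eq: backward} for $h_n$ reads $\beta(r_n^++r_n^-)=2\beta-\partial_t\log h_n$. Suppose that $Y$ arrives at $y$ at time $s<1$. By the strong Markov property of $\Pi^\pm$, it stays there until time $t$ with probability
\[
 \exp\pare{-\beta\int_s^t(r_n^++r_n^-)(y,w)\,dw}=\exp(-2\beta(t-s))\,\frac{h_n(y,t)}{h_n(y,s)}.
\]
Letting $t\uparrow1$ shows that this also holds for $t=1$. Take $k\ge0$, times $0=t_0<t_1<\dots<t_{k+1}=1$, and a path $0=y_0,y_1,\dots,y_k$ with steps $\pm\delta$. The probability that $Y$ makes exactly $k$ jumps, the $i$th one to $y_i$ during $dt_i$, is $dt_1\cdots dt_k$ times
\[
 \exp(-2\beta)\prod_{i=0}^k\frac{h_n(y_i,t_{i+1})}{h_n(y_i,t_i)}\ \prod_{i=1}^k\beta\,\frac{h_n(y_i,t_i)}{h_n(y_{i-1},t_i)}
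 =\beta^k\exp(-2\beta)\,\frac{h_n(y_k,1)}{h_n(0,0)}.
\]
The corresponding density for $Z$ is $\beta^k\exp(-2\beta)$, and $h_n(y_k,1)=\indic_{\{y_k\in I_n\}}$. So the right side is the density of $Z$ conditioned on $Z_1\in I_n$. Its total mass is one, which leaves no mass for paths with infinitely many jumps. The claim follows because $\prob(\tv=v_n)=\prob(Z_1\in I_n)$.
\end{proof}

Let $A^e_t$ count the points $(s,u)$ of $\Pi^e$ with $s\le t$ and $1<u\le\rho^e_s$. These are the added orders. Let $C^e_t$ count those with $s\le t$ and $\rho^e_s<u\le1$. These are the canceled noise orders. The jumps of $Y$ of sign $e$ are counted by $K^e+A^e-C^e$. Hence $Y=Z+X^B-X^S$, where
\begin{equation}\label{eq: X}
 X^B:=\delta(A^++C^-), \qquad X^S:=\delta(A^-+C^+).
\end{equation}
This is the strategy $X^\delta$ of Theorem \ref{thm: main}. Let $\G$ be the augmented filtration generated by $\tv$ and by the points of $\Pi^\pm$ up to the current time. Since $\rho^e$ is $\G$-predictable, the compensation formula for Poisson random measures shows that
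\begin{equation}\label{eq: intensity}
 A^e \text{ and } C^e \text{ have $\G$-intensities } \beta(\rho^e-1)_+ \text{ and } \beta(1-\rho^e)_+,
\end{equation}
as announced in Section \ref{sec: main}.

Definition \ref{def: adm} i) asks that the insider's extra information be independent of $Z$. We therefore let $\mathcal H_t$ be generated by all the $\zeta_i^\pm$ and by the points of $\Lambda^\pm$ up to time $t$, and define $\F^I\supseteq\G$ accordingly.

\begin{lem}\label{lem: adm}
The strategy \eqref{eq: X}, with the filtration $\F^I$, is admissible.
\end{lem}

\begin{proof}
The processes $X^B$ and $X^S$ are adapted. Their jumps have size $\delta$, since a.s. no two points of $\Pi^++\Pi^-$ occur at the same time. Each of their jumps coincides with a jump of $Y$ or of $Z$, so by Proposition \ref{prop: law} the expected number of jumps is at most $4\beta$. In $\F^I$, the measure $\Lambda^e$ is still Poisson, so $A^e$ keeps its intensity. Finally $C^e$ is the integral against $K^e$ of the indicator of the $\F^I$-predictable set $\{\zeta^e_{K^e_{t-}+1}>\rho^e_t\}$. Its $\F^I$-intensity is $\beta$ times this indicator.
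\end{proof}

\section{Convergence}\label{sec: convergence}

A Poisson variable $K$ with mean $\lambda$ satisfies $\lambda\,\prob(K=k-1)=k\,\prob(K=k)$. Applied to $K^e_s$, this gives, for bounded $f$ and $s>0$,
\begin{equation}\label{eq: ibp}
 \expec[f(Z_s+e\delta)]=\expec\bra{\frac{K_s^e}{\beta s}\,f(Z_s)}.
\end{equation}
Subtracting the two cases and using $\beta=(2\delta^2)^{-1}$, we get
\begin{equation}\label{eq: ibp2}
 \expec[f(Z_s+\delta)-f(Z_s-\delta)]=\frac{2\delta}s\,\expec[Z_sf(Z_s)].
\end{equation}
The first identity counts the insider's orders, and the second measures their price impact.

\begin{lem}\label{lem: count}
For each sign $e$ and each measurable $g:\delta\Integer\times[0,1]\to[0,\infty)$,
\[
 \expec\int_0^1g(Y_{t-},t)\,d(A^e_t+C^e_t)\le\frac1{\sqrt2\,\delta}\int_0^1\frac{\expec[g(Z_t,t)]}{\sqrt{1-t}}\,dt.
\]
\end{lem}

\begin{proof}
By \eqref{eq: intensity}, $A^e+C^e$ has $\G$-intensity $\beta|\rho^e-1|$. By Proposition \ref{prop: law}, $\prob(\tv=v_n,Y_t=y)=\prob(Z_t=y)\,h_n(y,t)$. The left side therefore equals
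\[
 \beta\int_0^1\sum_{y\in\delta\Integer}\prob(Z_t=y)\,g(y,t)\sum_{n=1}^N\big|h_n(y+e\delta,t)-h_n(y,t)\big|\,dt.
\]
Put $s=1-t$. By \eqref{eq: ibp}, the inner sum is
\[
 \sum_{n=1}^N\left|\expec\bra{\pare{\frac{K^e_s}{\beta s}-1}\indic_{\{y+Z_s\in I_n\}}}\right|\le\expec\left|\frac{K^e_s}{\beta s}-1\right|\le\frac1{\sqrt{\beta s}},
\]
because the $I_n$ are disjoint and $K^e_s$ has mean and variance $\beta s$. Since $\sqrt\beta=1/(\sqrt2\,\delta)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: main}]
Fix $\delta>0$. The strategy $X^\delta$ is admissible by Lemma \ref{lem: adm}. By Proposition \ref{prop: law}, $Y$ has the law of $Z$ and $\tv=P(Y_1)=p(Y_1,1)$. Since $Y$ has independent increments, $\expec[\tv\mid\F^Y_t]=\expec[P(Y_1)\mid\F_t^Y]=p(Y_t,t)$. Thus the pricing rule is rational.

By Proposition \ref{prop: profit} and \eqref{eq: Psi}, every admissible $X$ has $\J_n(X)\le U_n(0,0)$, while $\J_n(X^\delta)=U_n(0,0)-\expec_n[R(X^\delta)]$. Hence
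\[
 \sum_{n=1}^Nq_n^\delta\,\ell_n^\delta\le\expec[R(X^\delta)].
\]
At a jump of $A^e$ or $C^e$, the points $Y_t$ and $Y_t-\Delta X^\delta_t$ are $Y_{t-}$ and $Y_{t-}+e\delta$, in some order. With $g^e(y,t)=|p(y+e\delta,t)-p(y,t)|$, we thus have
\[
 R(X^\delta)=\frac\delta2\sum_{e=\pm}\int_0^1g^e(Y_{t-},t)\,d(A^e_t+C^e_t).
\]
Since $p$ is increasing, $(g^++g^-)(y,t)=p(y+\delta,t)-p(y-\delta,t)$. So \eqref{eq: h p} and \eqref{eq: ibp2} give, for every $t$,
\[
 \expec[(g^++g^-)(Z_t,t)]=\expec[P(Z_1+\delta)-P(Z_1-\delta)]=2\delta\,\expec[Z_1P(Z_1)]\le\delta\,(v_N-v_1).
\]
The last step uses $\expec[Z_1]=0$, $\expec|Z_1|\le1$ and $|P-\frac{v_1+v_N}2|\le\frac{v_N-v_1}2$. Lemma \ref{lem: count} now yields
\[
 \expec[R(X^\delta)]\le\frac\delta2\cdot\frac1{\sqrt2\,\delta}\cdot\delta\,(v_N-v_1)\int_0^1\frac{dt}{\sqrt{1-t}}=\frac{v_N-v_1}{\sqrt2}\,\delta,
\]
which proves \eqref{eq: rate}.

Finally let $\delta\downarrow0$. The characteristic function of $Z^\delta_s$ is $\xi\mapsto\exp(s(\cos(\delta\xi)-1)/\delta^2)$, so $Z^\delta_s\to Z^0_s$ in law. As $a_n^\delta\to a_n^0$ and $Z^0_1$ has no atoms, $q_n^\delta\to q_n>0$. This is Definition \ref{def: eq} i). Item iii) then follows from \eqref{eq: rate}, since each $\ell^\delta_n$ is nonnegative.
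\end{proof}

This completes the existence proof. It remains to identify the limit of the strategies.

\begin{proof}[Proof of Theorem \ref{thm: Kyle}]
By Girsanov's theorem with the density $h_n^0(Z^0_t,t)/q_n$, Brownian motion conditioned to end in $I^0_n$ is a weak solution of the equation for $Y^0$ in \eqref{eq: Kyle}. The solution is unique in law, since the drift is smooth on $\Real\times[0,1)$. Hence $(\tv,Y^0)$ has the law of $(P^0(Z^0_1),Z^0)$, just as in Proposition \ref{prop: law}. For $\delta\ge0$ and $t<1$, define
\[
 b^\delta_n(y,t)=\frac{\expec\big[Z^\delta_{1-t}\,\indic_{\{y+Z^\delta_{1-t}\in I^\delta_n\}}\big]}{(1-t)\,h_n^\delta(y,t)},
 \qquad
 D^\delta_t=\sum_{n=1}^N\indic_{\{Y_1^\delta\in I_n^\delta\}}\,b_n^\delta(Y^\delta_t,t).
\]
Then $(1-t)D_t^\delta=\expec[Y_1^\delta-Y_t^\delta\mid Y_t^\delta,P^\delta(Y_1^\delta)]$, so that
\begin{equation}\label{eq: L2}
 \expec[(D_t^\delta)^2]\le(1-t)^{-1}.
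\end{equation}

Differentiating the Gaussian density gives $b^0_n=\partial_y\log h_n^0$, hence $X^0=\int_0^\cdot D^0_t\,dt$. For $\delta>0$, \eqref{eq: ibp2} gives $b_n^\delta=\delta\beta(r_n^+-r_n^-)$. By \eqref{eq: X} and \eqref{eq: intensity}, $M^\delta=X^\delta-\int_0^\cdot D^\delta_t\,dt$ is therefore a $\G$-martingale. Its quadratic variation at time $1$ is $\delta^2\sum_e(A^e_1+C^e_1)$, whose mean is at most $2\sqrt2\,\delta$ by Lemma \ref{lem: count} with $g=1$. By Doob's inequality, $\sup_{t\le1}|M_t^\delta|\to0$ in $L^2$. It thus suffices to show that $\int_0^\cdot D_t^\delta\,dt\to\int_0^\cdot D_t^0\,dt$ in law along any sequence $\delta\downarrow0$.

L\'evy processes converge in law in $\mathbb D[0,1]$ as soon as their values at time $1$ do \cite[Corollary VII.3.6]{JS}. Hence $Y^\delta\to Y^0$ in law. Since $D^\delta$ is a functional of $Y^\delta$ alone and $Y^0$ is continuous, Skorokhod's representation theorem lets us assume that $Y^\delta\to Y^0$ uniformly, a.s. Almost surely $Y^0_1$ is interior to some $I^0_n$, and then $Y_1^\delta\in I_n^\delta$ for small $\delta$. Moreover $b_n^\delta(y_\delta,t)\to b_n^0(y,t)$ whenever $y_\delta\to y$ and $t<1$, because $Z^\delta_{1-t}$ is bounded in $L^2$ and converges in law to the atomless $Z^0_{1-t}$. Hence $D_t^\delta\to D^0_t$ a.s. for each $t<1$. By \eqref{eq: L2}, this convergence also holds in $L^1$, and $\expec|D_t^\delta-D_t^0|\le2(1-t)^{-1/2}$. Dominated convergence gives $\expec\int_0^1|D^\delta_t-D_t^0|\,dt\to0$, which concludes the proof.
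\end{proof}

\end{document}
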